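# When Is Data Homogeneity the Worst Case for Distributed Optimization? Exact Rates and a Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of a distributed optimization algorithm depends on how the data are divided among agents. Zhu and Ye (2022) proved that homogeneous data are the slowest structure for distributed ADMM when the step size exceeds every local curvature. This paper removes the restriction on the step size and makes three contributions. First, we give a closed-form bound on the convergence rate for every step size and every number of agents, which is attained whenever the dimension exceeds the number of agents. It yields a sharp threshold for homogeneity to be the worst case. The threshold equals the minimax optimal step size, and it can be arbitrarily smaller than the one previously required. Second, for small step sizes, we determine the worst partition of any prescribed global Hessian, which was known only for two agents. Finally, we characterize exactly when heterogeneity gives a strict gain above the threshold, bound the size of that gain, and prove the extension to EXTRA that Zhu and Ye left open.

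## 1. Introduction

In distributed learning, several agents each hold part of a data set and cooperate to fit one model. Moving observations between agents leaves the global objective unchanged, but it changes the local objectives and therefore the speed of the algorithm. A designer who can move data needs to know which arrangements are slow.

Zhu and Ye (2022) gave a surprising answer for distributed ADMM (D-ADMM). Suppose there are $b$ agents, with local Hessians $H_i\succ0$ at the optimum and global Hessian $\bar H=\sum_iH_i$. Their main theorem (Theorem 3.5) states that if the step size satisfies $\rho>\max_i\lambda_{\max}(H_i)$, then the linear rate is at most
$$\frac{b\rho}{b\rho+\lambda_{\min}(\bar H)},$$
and that identical local Hessians attain this value. The inequality is strict if all differences $H_i-H_j$, $i\neq j$, are nonsingular.

Their hypothesis makes the spectrum of the iteration matrix real. On ill-conditioned problems it also excludes well-tuned step sizes, where complex eigenvalues can dominate. This paper treats all step sizes.

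One consequence shows the size of the improvement. To cover every partition of a given $\bar H$, the earlier theorem needs a step size of at least $\lambda_{\max}(\bar H)$. We show that
$$\rho\ \ge\ \sqrt{2\,\lambda_{\min}(\bar H)\,\lambda_{\max}(\bar H)/b}$$
is enough. For every fixed $\bar H$, this is asymptotically sharp as $b$ grows, including the constant. At smaller step sizes the slowest structures can be strongly heterogeneous: in our extremal examples, the agents' dominant directions form a regular simplex.

## 2. Literature Review

We review rate bounds for ADMM, then results on data structure, and then the tool that we borrow.

Step size selection for ADMM is studied by Ghadimi et al. (2015) and Nishihara et al. (2015). For $\ell$-strongly convex and $L$-smooth local losses, the bound of Giselsson and Boyd (2017) gives the rate $\max\{\rho/(\rho+\ell),\,L/(\rho+L)\}$. Zhang and White (2016) and Erseghe (2019) locate the real and complex eigenvalues of ADMM iteration matrices using curvature bounds of this kind. These bounds do not hold the global Hessian fixed, so they do not compare partitions of one data set. Maros and Jaldén (2018) prove linear convergence when only the sum of the losses is strongly convex. Iutzeler et al. (2016) express the rate of a given instance as a spectral radius, which is our starting point. For gradient tracking, Tian et al. (2026) find exact worst-case rates over locally strongly convex losses.

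The closest work is Zhu and Ye (2022). Besides their main theorem, they treat $\rho<\min_i\lambda_{\min}(H_i)$. In that regime they find the worst case for two agents (their Theorem 3.6) and leave a gap for more agents (their Proposition 3.7). For EXTRA (Shi et al. 2015), they prove that homogeneity is slowest for two agents with proportional Hessians (their Theorem 3.9). They support the general statement numerically and leave its proof open.

Our upper bounds use the quadratic numerical range (Langer et al. 2001), which encloses the spectrum of a block matrix by the spectra of its $2\times2$ compressions. Chasnov et al. (2020) and Fiez and Ratliff (2020) applied it to gradient dynamics in games. Our convexity argument for Theorem 3.7 extends the matrix Jensen argument of Zhu and Ye. The new steps are to find the constraints that a fixed global Hessian places on the compressions, to optimize under those constraints, and to construct data attaining the optimum.

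Section 3 states the results, Section 4 draws design rules from them, and Section 5 concludes. All proofs are in the Appendix.

## 3. Theory

There are $b\ge2$ agents, who minimize $F(\beta)=\sum_{i=1}^bf_i(\beta)$ over $\beta\in\mathbb R^p$. Table 1 summarizes this section.

| Question | Zhu and Ye (2022) | This paper |
|---|---|---|
| Worst rate at intermediate steps | Not covered | Closed form (Theorem 3.3) |
| When homogeneity is slowest | $\rho>\max_i\lambda_{\max}(H_i)$ | Sharp threshold $\rho^*$ (Theorem 3.4) |
| When heterogeneity strictly helps | Sufficient condition | Necessary and sufficient condition (Theorem 3.4) |
| Worst partition at small steps | Exact for $b=2$ | Exact for every $b$ and $\bar H$ (Theorem 3.5) |
| Homogeneity is slowest for EXTRA | $b=2$, proportional Hessians | Every $b$, arbitrary Hessians (Theorem 3.6) |
| Level of heterogeneity in D-ADMM | Small perturbations, $b=2$ | Monotonicity and two-sided bounds (Theorem 3.7) |

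*Table 1. Comparison of results.*

### 3.1. D-ADMM

With step size $\rho>0$, D-ADMM repeats
$$
\begin{aligned}
\beta_i^{t+1}&=\arg\min_{\beta_i}\ f_i(\beta_i)+(\lambda_i^t)^T(\beta_i-\beta^t)+\tfrac\rho2\|\beta_i-\beta^t\|^2,\\
\beta^{t+1}&=\tfrac1b\textstyle\sum_i(\beta_i^{t+1}+\lambda_i^t/\rho),\qquad
\lambda_i^{t+1}=\lambda_i^t+\rho(\beta_i^{t+1}-\beta^{t+1}).
\end{aligned}
$$
The multipliers sum to zero after one step, so we take $\sum_i\lambda_i^0=0$.

The motivating example of Zhu and Ye already shows that a threshold must exist. Take $b=2$ and $p=1$, and compare the curvatures $(0.5,0.5)$ with $(0.98,0.02)$. The eigenvalues of the iteration are $\frac12(1\pm\sqrt{\theta_1\theta_2})$, where $\theta_i=(\rho-H_i)/(\rho+H_i)$. At $\rho=1$ the two rates are $0.667$ and $0.549$, so heterogeneity helps. At $\rho=0.5$ they are $0.5$ and $0.570$, so it hurts. The reversal is caused by a complex pair of eigenvalues.

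**Assumption 3.1.** *Each $f_i$ is convex, differentiable, and twice continuously differentiable near a minimizer $\beta^*$ of $F$. The matrices $H_i=\nabla^2f_i(\beta^*)$ and $\bar H=\sum_iH_i$ satisfy*
$$\ell I\preceq H_i\preceq LI,\qquad \lambda_{\min}(\bar H)=b\mu>0,\qquad\lambda_{\max}(\bar H)=b\Lambda,\tag{1}$$
*where $0\le\ell\le\mu\le\Lambda\le L$.*

We allow $\ell=0$, so an agent may have fewer observations than features. A *data structure* is a matrix $H=\operatorname{diag}(H_1,\dots,H_b)$, and $\mathcal C$ denotes the class of all structures satisfying (1). A structure is *homogeneous* if all $H_i$ are equal. Every member of $\mathcal C$ arises from a least squares problem.

Let $P=b^{-1}\mathbf 1\mathbf 1^T\otimes I_p$ and $Q=I-P$. Write $r(H)$ for the spectral radius of
$$M=(\rho I+H)^{-1}(\rho P+HQ).$$
This is the mapping matrix $M_p$ of Zhu and Ye. The following standard fact (compare Iutzeler et al. 2016) justifies calling $r(H)$ the convergence rate.

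**Lemma 3.2.** *Let $x^t=(\beta_1^t;\dots;\beta_b^t)$. From every starting point, $\limsup_t\|x^t-\mathbf 1\otimes\beta^*\|^{1/t}\le r(H)$. For quadratic losses, equality holds for almost every starting point.*

For homogeneous data, $H$ commutes with $P$, and the rate is
$$R_{\rm hom}(\rho)=\max\Big\{\frac{\rho}{\rho+\mu},\ \frac{\Lambda}{\rho+\Lambda}\Big\}.$$
To describe the worst case, we need
$$\Delta=\min\{L,\ \ell+(b-1)(\Lambda-\ell)\}\ \ge\ \Lambda,$$
which will bound the curvature along directions of disagreement between agents. For $\delta\in[\ell,L]$, define
$$\gamma(\delta)=\min\{(\mu-\ell)(\delta-\ell),\ (L-\mu)(L-\delta)\},\qquad
\omega(\delta)=\sqrt{\frac{\rho\,\delta}{(\rho+\mu)(\rho+\delta)-\gamma(\delta)}}.$$
Let $d$ be the point of $[\mu,\Delta]$ nearest to $L+\ell-\mu$, and put
$$R_0(\rho)=\max\Big\{\frac{\Delta}{\rho+\Delta},\ \omega(d),\ \omega(\Delta)\Big\}.$$

**Theorem 3.3 (exact worst-case rate).** *For every $\rho>0$, $b\ge2$, $p\geq1$ and $H\in\mathcal C$,*
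$$r(H)\ \le\ R(\rho):=\max\Big\{\frac{\rho}{\rho+\mu},\ R_0(\rho)\Big\}.$$
*If $p>b$, then for every $\rho$ and every choice of the constants in (1), some $H\in\mathcal C$ attains equality.*

The term $\rho/(\rho+\mu)$ is the bound of Zhu and Ye, and it describes slow movement of the consensus estimate. The term $\Delta/(\rho+\Delta)$ describes slow movement of the multipliers. The terms $\omega$ describe oscillation between the two. Comparing these terms gives the threshold.

**Theorem 3.4 (sharp threshold).** *Let $\rho^*$ be the smallest $\rho>0$ such that*
$$\rho^2\ \ge\ \mu\delta+\frac{\rho}{\rho+\mu}\,\gamma(\delta)\qquad\text{for both }\delta=d\text{ and }\delta=\Delta.\tag{2}$$

1. *The number $\rho^*$ is the unique minimizer of $R(\rho)$, and*
$$\sqrt{\mu\Delta}\ \le\ \rho^*\ \le\ \min\big\{L,\ \sqrt{(2\mu-\ell)\Delta}\big\}.$$
2. *If $\rho\ge\rho^*$, then $r(H)\le\rho/(\rho+\mu)=R_{\rm hom}(\rho)$ for every $H\in\mathcal C$.*
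3. *If $\rho>\rho^*$, then equality holds in part 2 if and only if*
$$\text{there is a vector }v\ne0\text{ with }H_iv=\mu v\text{ for all }i.\tag{3}$$
4. *If $p>b\ge3$ and $\ell<\Lambda<L$, then for every $\rho<\rho^*$ some $H\in\mathcal C$ is strictly slower than homogeneous data.*

Since $\rho^*\le L$, parts 2 and 3 contain the main theorem of Zhu and Ye. The ratio $\rho^*/L$ is at most $\sqrt{2\mu/L}$, so the new range is much wider on ill-conditioned problems. In the two-agent example, (2) gives $\rho^*\approx0.614$.

By part 3, one nonsingular difference $H_i-H_j$ is enough for a strict gain. On the other hand, a change of the local Hessians that preserves (3) gives no gain. Corollary 3.5.1 of Zhu and Ye, which asserts a strict gain from every departure from homogeneity, needs this qualification.

We next fix the entire global Hessian. A *partition* of $\bar H$ is any collection of matrices $H_i\succeq0$ with sum $\bar H$. All partitions satisfy (1) with $\ell=0$ and $L=b\Lambda$.

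**Corollary 3.4.1.** *Fix any $\bar H\succ0$, in any dimension. Let $\Delta=(b-1)\Lambda$, and let $\rho^*<\sqrt{2\mu\Delta}$ be the positive root of $\rho^2(\rho+\mu)=\mu\Delta(2\rho+\mu)$.*

1. *Every partition satisfies*
$$r(H)\le\max\Big\{\frac\rho{\rho+\mu},\ \frac\Delta{\rho+\Delta},\ \sqrt{\frac{\Delta}{\rho+\mu+\Delta}}\Big\}.$$
*Some partition attains this bound if $p\ge b$ and the largest eigenvalue of $\bar H$ has multiplicity at least $b-1$.*
2. *The homogeneous partition is a slowest one for all $\rho\ge\rho^*$.*
3. *If $b\ge3$, it is not a slowest one for any*
$$\rho<\rho_-:=\max\big\{\sqrt{b\mu\Lambda/2},\ \sqrt{2\mu\Delta}-\Lambda/2\big\}.$$

We always have $\rho^*<2\rho_-$, and $\rho^*/\rho_-\to1$ as $b\to\infty$ with $\bar H$ fixed. For $b=2\le p$, part 1 gives the exact worst rate for every $\bar H$ and every $\rho$.

For small step sizes we can solve the partition problem for any spectrum and any $b$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\bar H-b\ell I$, padded with zeros. For $\kappa\ge1/b$, define
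$$\Psi(\kappa)=\max_{y\in\mathbb R^b,\ \|y\|=1}\ \sum_{j=1}^{b-1}\sigma_j\,\lambda_j^+\big(\operatorname{diag}(y_1^2,\dots,y_b^2)-\kappa\,yy^T\big),$$
where $\lambda_j^+$ is the positive part of the $j$-th largest eigenvalue.

**Theorem 3.5 (small step sizes).** *Fix $\bar H$, and let $0<\rho\le\ell\le\mu$ with $\ell<\Lambda$. The maximum of $r(H)$ over partitions of $\bar H$ with all $H_i\succeq\ell I$ is $\tau^*/(\rho+\tau^*)$, where $\tau^*$ is the unique solution $\tau>\ell$ of*
$$\tau-\ell=\Psi\Big(\frac{\tau^2-\rho^2}{b(\ell\tau-\rho^2)}\Big).$$
*Moreover,*
$$\max_{1\le k\le b-1}\frac{\sigma_1+\dots+\sigma_k}{k+1}\ \le\ \tau^*-\ell\ \le\ \frac{b-1}{b}\,\sigma_1.\tag{4}$$

Only the $b-1$ largest eigenvalues of $\bar H$ matter, and the proof constructs a worst partition from a maximizer $y$. For $b=2$, (4) gives $\tau^*=\Lambda$, which is the two-agent theorem of Zhu and Ye.

Their regime for general $b$ corresponds to $\ell\downarrow\rho$. With $q=\lambda_{\max}(\bar H)$, the upper bound in (4) replaces their bound $q/(\rho+q)$ by
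$$r(H)\le\frac{(b-1)q-b(b-2)\rho}{(b-1)q-b(b-3)\rho},$$
which is sharp when $q$ has multiplicity at least $b-1$. Their construction with two dominant agents is the term $k=1$ in (4). For $b\ge3$, it is not the worst structure whenever $\sigma_2>\sigma_1/2$.

### 3.2. Other Primal-Dual Methods

As in Zhu and Ye, we consider EXTRA with mixing matrix $P$ and step size $\rho_E>0$. With $f(x)=\sum_if_i(x_i)$, it reads
$$x^{t+1}=Px^t-\rho_E\nabla f(x^t)-w^t,\qquad w^{t+1}=w^t+\tfrac12Qx^t,\qquad w^0=0.$$
Let $r_E(H)$ be the spectral radius of its linearization at the solution, on the state space $\mathbb R^{bp}\times\operatorname{ran}Q$. This is the rate they study. Restricting $w$ to $\operatorname{ran}Q$ removes the inactive eigenvalue $1$ of the two-step form.

**Theorem 3.6.** *If $\rho_EL\le\frac12$, then every $H\in\mathcal C$ satisfies $r_E(H)\le\max\{1-\rho_E\mu,\ 1/\sqrt2\}$. If also $\rho_E\mu\le\frac14$, then $r_E(H)\le1-\rho_E\mu$, with equality if and only if (3) holds. In particular, homogeneous data are then the slowest structure.*

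Both conditions follow from the hypothesis $\rho_E<1/(2\lambda_{\max}(\bar H))$ of Zhu and Ye, by taking $L=b\Lambda$. The theorem therefore proves their numerical observation for every $b$ and $p$, without requiring the Hessians to commute.

### 3.3. Impact of the Level of Data Heterogeneity

We return to D-ADMM and compare heterogeneous structures with each other. Call $H'$ a *mixture* of $H$ if $H_i'=\sum_jW_{ij}H_j$ for a doubly stochastic matrix $W$. This models agent $i$ using the loss of agent $j$ with weight $W_{ij}$, which preserves $F$. We measure heterogeneity by the matrix variance
$$\Sigma=\frac1b\sum_{i=1}^b(H_i-\bar H/b)^2.$$

**Theorem 3.7.** *Let $H\in\mathcal C$. Suppose that $\rho>\min\{L,2\sqrt{\mu\Delta}\}$ or that $r(H)>R_0(\rho)$. Then:*

1. *Every mixture $H'$ of $H$ satisfies $r(H')\ge r(H)$.*
2. *$r(H)\le\rho/(\rho+\mu_\Sigma)$, where $\mu_\Sigma=\lambda_{\min}\big(\bar H/b+\mu\rho^{-2}\Sigma\big)\ge\mu$.*
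3. *If $\rho>2\sqrt{\mu\Delta}$, then $r(H)\ge\rho/(\rho+\mu_+)$, where*
$$\mu_+=\frac{2\mu}{1+\sqrt{1-4\mu\Delta/\rho^2}}<2\mu.$$

In this range, no step toward homogeneity speeds up D-ADMM. Heterogeneity acts as additional curvature, and part 3 limits how much it can add.

## 4. Algorithm Design and Numerical Illustrations

The theory gives two design rules. First, if only the constants in (1) are known, $\rho=\rho^*$ gives the best guarantee $R(\rho)$. At this step size no partition is slower than the homogeneous one.

Second, a large step size should be reduced before any data are moved. If $\rho>2\rho^*$, Theorem 3.7 shows that every structure in $\mathcal C$ has rate above $\rho/(\rho+2\mu)$. At step size $\rho/2$, Theorem 3.4 shows that every structure has rate at most this number. Halving the step therefore beats every rearrangement within $\mathcal C$.

The numbers below are evaluations of our formulas, not experiments. Table 2 applies Corollary 3.4.1 to an arbitrary $\bar H$ with extreme eigenvalues $0.01$ and $1$.

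| Agents $b$ | Step size needed by the earlier theorem | Homogeneity is slowest for $\rho$ at least | It is not slowest for $\rho$ below |
|---|---|---|---|
| $4$ | $1$ | $0.0607$ | $0.0353$ |
| $10^2$ | $1$ | $0.01405$ | $0.00907$ |
| $10^4$ | $1$ | $0.001414$ | $0.001364$ |

*Table 2. Thresholds over all partitions of $\bar H$.*

For small step sizes, take $b=10$, $\bar H=I_9$ and $\rho=\ell=0.01$. Homogeneous data have rate $0.9091$. The earlier bounds place the worst rate between $0.9787$ and $0.9901$. Theorem 3.5 shows that it equals $82/83\approx0.9880$.

## 5. Conclusions

We determined the worst rate of D-ADMM under local and global curvature bounds at every step size. With three or more agents, and under the conditions of Theorem 3.4, homogeneity is the worst case exactly when the step size is at least the minimax optimal one. The same method settles the corresponding question for EXTRA.

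Our results concern asymptotic rates with central averaging. One case remains open in this setting. For a prescribed $\bar H$ with a general spectrum, $b\ge3$ and $\ell<\rho<\rho^*$, we bound the worst rate but do not determine it. General networks and local training steps are further directions.

# Appendix

## A. Proofs for Section 3

Dividing $H$, $\rho$ and the constants in (1) by $\rho$ leaves $M$ unchanged. We use this to set $\rho=1$ where indicated.

### A.1. Proof of Lemma 3.2

Put $\xi^t=\mathbf 1\otimes\beta^t+(\lambda_1^t;\dots;\lambda_b^t)/\rho$ and $J=(I+\nabla f/\rho)^{-1}$. The iteration is
$$x^{t+1}=J((P-Q)\xi^t),\qquad \xi^{t+1}=x^{t+1}+Q\xi^t=:\mathcal T(\xi^t).$$
A fixed point has $x=P\xi$ and $\nabla f(x)=-\rho Q\xi$, so it corresponds to a minimizer of $F$. Since $F$ is convex and $\bar H\succ0$, there is exactly one fixed point $\xi^*$.

We have $\mathcal T=\frac12\big(I+(2J-I)\circ(P-Q)\big)$, the average of the identity and a nonexpansive map. Iterates of such a map converge to a fixed point whenever one exists (the Krasnosel'skii–Mann theorem). Hence $\xi^t\to\xi^*$.

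By the inverse function theorem, $\mathcal T$ is differentiable at $\xi^*$, with derivative $Q+\rho(\rho I+H)^{-1}(P-Q)=M$. Given $\epsilon>0$, choose a norm with $\|M\|\le r(H)+\epsilon$. Eventually each step multiplies $\|\xi^t-\xi^*\|$ by at most $r(H)+2\epsilon$. Since $J$ is nonexpansive, the upper bound follows.

For quadratic losses, $\xi^t-\xi^*=M^t(\xi^0-\xi^*)$, which has rate exactly $r(H)$ for $\xi^0$ outside a proper affine subspace. Also, $\xi^t=Px^t-Q\nabla f(x^t)/\rho$ for $t\ge1$, so $x^t$ cannot converge at a faster rate. ∎

### A.2. Three auxiliary lemmas

**Lemma A.1.** *Let $\rho=1$. Then $1$ is not an eigenvalue of $M$. A complex number $\zeta\notin\{0,1\}$ is an eigenvalue if and only if $H-sP-s^{-1}Q$ is singular, where $\zeta=1/(1+s)$.*

*Proof.* If $Mx=x$, then $HPx+Qx=0$. Applying $P$ gives $PHPx=0$. Since $\bar H\succ0$, we get $Px=0$, and then $Qx=0$. For $\zeta\notin\{0,1\}$,
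$$(I+H)(\zeta I-M)=(H-sP-s^{-1}Q)\,\big(\zeta P+(\zeta-1)Q\big),$$
and the last factor is invertible. ∎

The next lemma captures what a fixed sum implies for the local Hessians.

**Lemma A.2.** *Let $S=\bar H-b\ell I\ne0$ and $\kappa\ge1/b$. Over all $B=\operatorname{diag}(B_1,\dots,B_b)$ with $B_i\succeq0$ and $\sum_iB_i=S$,*
$$\max_B\ \lambda_{\max}\big(B^{1/2}(I-b\kappa P)B^{1/2}\big)=\Psi(\kappa).$$
*The function $\Psi$ is continuous and nonincreasing, and*
$$\max_{1\le k\le b-1}\frac{\sigma_1+\dots+\sigma_k}{k+1}\le\Psi(\kappa)\le\frac{b-1}b\sigma_1.\tag{5}$$

*Proof.* For a unit vector $y$, let $Y=\operatorname{diag}(y_i^2)-\kappa yy^T$. Then
$$Y\preceq\operatorname{diag}(y)\,(I-b^{-1}\mathbf 1\mathbf 1^T)\operatorname{diag}(y).$$
The right side is positive semidefinite and singular, with trace $1-1/b$. Hence $\lambda_b^+(Y)=0$ and $\sum_j\lambda_j^+(Y)\le1-1/b$, which gives the upper bound in (5).

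If $y$ has $k+1$ equal nonzero entries and all others zero, the $k$ largest eigenvalues of $Y$ equal $1/(k+1)$. This gives the lower bound. Each ordered eigenvalue of $Y$ is nonincreasing and 1-Lipschitz in $\kappa$, so $\Psi$ is nonincreasing and continuous.

Now take a feasible $B$ and a unit vector $w=(w_1;\dots;w_b)$. Put $y_i=\|w_i\|$ and $a_i=B_i^{1/2}w_i/y_i$, with $a_i=0$ if $y_i=0$. Then $a_ia_i^T\preceq B_i$, so $\sum_ia_ia_i^T\preceq S$. The Gram matrix $\Gamma=(a_i^Ta_j)$ therefore has ordered eigenvalues $0\le\lambda_j(\Gamma)\le\sigma_j$. Moreover,
$$w^TB^{1/2}(I-b\kappa P)B^{1/2}w=\sum_iy_i^2\|a_i\|^2-\kappa\Big\|\sum_iy_ia_i\Big\|^2=\operatorname{tr}(\Gamma Y).\tag{6}$$
The trace inequality $\operatorname{tr}(\Gamma Y)\le\sum_j\lambda_j(\Gamma)\lambda_j(Y)$ for symmetric matrices bounds (6) by $\Psi(\kappa)$.

Conversely, let $y$ attain $\Psi(\kappa)$. Let $u_j$ and $e_j$ be orthonormal eigenvectors of $Y$ and $S$, in decreasing order of eigenvalues. Define
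$$[a_1\ \cdots\ a_b]=\sum_{j\le\min(p,b):\ \lambda_j(Y)>0}\sqrt{\sigma_j}\,e_ju_j^T,\qquad
B_i=a_ia_i^T+\frac1b\Big(S-\sum_ka_ka_k^T\Big).$$
Then $\sum_ka_ka_k^T\preceq S$, so $B$ is feasible, and $\operatorname{tr}(\Gamma Y)=\Psi(\kappa)$. Since $a_ia_i^T\preceq B_i$, we can write $a_i=B_i^{1/2}n_i$ with $\|n_i\|\le1$. The vector with blocks $w_i=y_in_i$ has norm at most $1$ and satisfies (6). As $\Psi(\kappa)>0$, the largest eigenvalue is at least $\Psi(\kappa)$. ∎

Apply the lemma with $B=H-\ell I$ and $\kappa=1/b$. Since $\sigma_1=b(\Lambda-\ell)$,
$$\|QBQ\|=\lambda_{\max}(B^{1/2}QB^{1/2})\le(b-1)(\Lambda-\ell).$$
This also holds trivially if $S=0$. Together with $H\preceq LI$, it gives
$$u^*Hu\le\Delta\|u\|^2\qquad\text{for all real or complex }u\in\operatorname{ran}Q.\tag{7}$$

Part (a) of the next lemma is the quadratic numerical range inclusion, combined with (7).

**Lemma A.3.** *Let $H\in\mathcal C$.*

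*(a) Suppose $H-sP-s'Q$ is singular for some $s,s'\in\mathbb C$. Then there is a real matrix $G=\begin{pmatrix}\alpha&\eta\\ \eta&\delta\end{pmatrix}$ with*
$$\ell I\preceq G\preceq LI,\qquad\alpha\ge\mu,\qquad\delta\le\Delta,\qquad(\alpha-s)(\delta-s')=\eta^2.$$
*If $b=2$, then also $\delta\ge\mu$.*

*(b) If $s'>\Delta$ is real, then $H-\mu P-s'Q$ is singular if and only if (3) holds.*

*Proof.* (a) Let $x\ne0$ be a null vector. Choose complex unit vectors $e\in\operatorname{ran}P$ and $e'\in\operatorname{ran}Q$ whose span contains $x$. Put $\alpha=e^*He$, $\delta=e'^*He'$ and $\eta=e^*He'$, choosing the phase of $e'$ so that $\eta$ is real. Then $G$ is a compression of $H$, and the bounds follow from (1) and (7).

The coordinates of $x$ form a null vector of $G-\operatorname{diag}(s,s')$, which gives the equation. If $b=2$, then $e'=(v;-v)/\sqrt2$ for a unit vector $v$, so $\delta=v^*\bar Hv/2\ge\mu$.

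(b) Let $z+u\neq0$ be a real null vector, with $z\in\operatorname{ran}P$ and $u\in\operatorname{ran}Q$. Multiplying its equation by $(z-u)^T$ gives
$$(z^THz-\mu\|z\|^2)+(s'\|u\|^2-u^THu)=0.$$
The first term is nonnegative. By (7), the second is positive unless $u=0$. Thus $u=0$ and $Hz=\mu z$, which is (3). Conversely, (3) makes $\mathbf 1\otimes v$ a null vector. ∎

### A.3. Proof of Theorem 3.3

Set $\rho=1$. We first bound the real and the nonreal eigenvalues, and then construct extremal data.

**Part 1. Upper bound.** Let $\zeta=1/(1+s)$ be a nonzero eigenvalue of $M$. Lemmas A.1 and A.3 give a matrix $G$ with $(\alpha-s)(\delta-1/s)=\eta^2$. Equivalently,
$$\delta s^2-(1+\det G)s+\alpha=0.\tag{8}$$

*Case 1: $s$ is real.* Since $\alpha>0$ and $\delta,\det G\ge0$, equation (8) forces $s>0$. If $1/s\le\Delta$, then $\zeta\le\Delta/(1+\Delta)$. Otherwise $\delta-1/s<0$, and $\eta^2\ge0$ forces $s\ge\alpha\ge\mu$. Then $\zeta\le1/(1+\mu)$.

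*Case 2: $s$ is not real.* We show that $|\zeta|\le R_0$. Here $\delta>0$, and the roots of (8) are $s$ and $\bar s$. Evaluating the polynomial at $-1$ gives
$$|\zeta|^2=\frac{\delta}{1+\alpha+\delta+\det G}.$$
From $\det(G-\ell I)\ge0$, $\det(LI-G)\ge0$ and $\alpha\ge\mu$, we obtain
$$\det G\ \ge\ \max\{\ell(\mu+\delta-\ell),\ L(\mu+\delta-L)\}=\mu\delta-\gamma(\delta).$$
Hence $|\zeta|\le\omega(\delta)$, with $\delta\in[\ell,\Delta]$.

Put $d_0=L+\ell-\mu$. The first entry in the definition of $\gamma$ minus the second equals $(L-\ell)(\delta-d_0)$. Therefore
$$\omega(\delta)^2=\begin{cases}\dfrac{\delta}{(1+\ell)(1+\mu-\ell+\delta)},&\ell\le\delta\le d_0,\\[3mm]\dfrac{\delta}{(1+L)(1+\mu-L+\delta)},&d_0\le\delta\le L.\end{cases}$$
The first branch is increasing. If $L\le1+\mu$, the second is nondecreasing, so $\omega(\delta)\le\omega(\Delta)$.

If $L>1+\mu$, the second branch is decreasing, and $\omega$ peaks at $d_0$. Then $\omega(\delta)\le\omega(d)$ provided that $d_0\ge\mu$ or $\delta\ge\mu$.

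It remains to treat $L>1+\mu$, $d_0<\mu$ and $\delta<\mu$. By Lemma A.3(a), $b\ge3$. Hence $L<2\mu-\ell\le\ell+(b-1)(\Lambda-\ell)$, and so $\Delta=L$. Using $1<L-\mu<L/2$,
$$\omega(\delta)^2\le\omega(d_0)^2=\frac{L-\mu+\ell}{(1+\ell)(1+L)}\le\frac{L-\mu}{1+L}\le\frac{L}{2(1+L)}\le\Big(\frac{\Delta}{1+\Delta}\Big)^2.$$
This completes the upper bound.

**Part 2. Attainment.** Let $v_1,\dots,v_b\in\mathbb R^{b-1}$ be the unit vertices of a regular simplex centered at the origin. They satisfy $\sum_iv_i=0$ and $\sum_iv_iv_i^T=\frac b{b-1}I$. Fix $\delta\in[\mu,\Delta]$ and a real $\eta$ with $\eta^2\le\gamma(\delta)$. For $c\in[\ell,\delta]$, set
$$H_i=\begin{pmatrix}\mu&\eta v_i^T\\ \eta v_i&\delta v_iv_i^T+c\,(I-v_iv_i^T)\end{pmatrix}\oplus\Lambda I_{p-b}.\tag{9}$$
Each eigenvalue of $H_i$ is $c$, $\Lambda$, or an eigenvalue of $G=\begin{pmatrix}\mu&\eta\\\eta&\delta\end{pmatrix}$. The condition $\eta^2\le\gamma(\delta)$ says exactly that $\ell I\preceq G\preceq LI$. Thus $\ell I\preceq H_i\preceq LI$. The average is
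$$\bar H/b=\mu\oplus m(c)I_{b-1}\oplus\Lambda I_{p-b},\qquad m(c)=\frac{\delta+(b-2)c}{b-1}.$$
Since $\delta\le\Delta$, we have $m(\ell)\le\Lambda$. Also $m(\delta)=\delta\ge\mu$. By continuity, some $c\in[\ell,\delta]$ has $m(c)\in[\mu,\Lambda]$. For this $c$, $H\in\mathcal C$.

Let $e$ have all blocks equal to $b^{-1/2}(1;0;0)$, and let $e'$ have blocks $b^{-1/2}(0;v_i;0)$. Then $e\in\operatorname{ran}P$ and $e'\in\operatorname{ran}Q$, with $He=\mu e+\eta e'$ and $He'=\eta e+\delta e'$. Their span is invariant under $M$, which acts on it as
$$(I+G)^{-1}\begin{pmatrix}1&\eta\\0&\delta\end{pmatrix},\qquad\text{with determinant }\frac{\delta}{\det(I+G)}.\tag{10}$$
For $\eta=0$ and $\delta=\Delta$, the eigenvalues are $1/(1+\mu)$ and $\Delta/(1+\Delta)$. For $\eta^2=\gamma(\delta)$, the determinant is $\omega(\delta)^2$, so $r(H)\ge\omega(\delta)$. Taking $\delta=d$ and $\delta=\Delta$, we see that each term of $R$ is at most $r(H)$ for some $H\in\mathcal C$. With Part 1, this proves attainment. ∎

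### A.4. Proof of Theorem 3.4

Here $\rho$ varies. We first show that $R_0$ is strictly decreasing. Fix $\delta\in\{d,\Delta\}$ and put $D=\mu\delta-\gamma(\delta)\in[0,\mu\delta]$. Then
$$\omega(\delta)^2=\frac{\delta}{\rho+D/\rho+\mu+\delta},$$
which is strictly decreasing for $\rho\ge\sqrt D$. For $\rho\le\sqrt D$, we have $D/\rho\ge\rho$ and $\mu\ge\rho^2/\delta$, so
$$\omega(\delta)\le\frac{\delta}{\rho+\delta}\le\frac{\Delta}{\rho+\Delta}.$$
Thus $\max\{\omega(\delta),\Delta/(\rho+\Delta)\}$ is strictly decreasing on both intervals. It follows that $R_0$ decreases strictly and continuously from $1$ to $0$.

The function $\rho/(\rho+\mu)$ increases strictly from $0$ to $1$. The two functions therefore cross once, at the unique minimizer of $R$.

Clearing denominators shows that $\omega(\delta)\le\rho/(\rho+\mu)$ is equivalent to
$$\rho\,\gamma(\delta)\le(\rho+\mu)(\rho^2-\mu\delta),$$
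which is the inequality in (2). Also, $\Delta/(\rho+\Delta)\le\rho/(\rho+\mu)$ is equivalent to $\rho^2\ge\mu\Delta$, and (2) implies this. So the crossing point is $\rho^*$, and $\rho^*\ge\sqrt{\mu\Delta}$.

The right side of (2) is at most $\mu\Delta+(\mu-\ell)\Delta$, and also at most $\mu L+(L-\mu)L=L^2$. This proves part 1.

For $\rho\ge\rho^*$, we have $\rho/(\rho+\mu)\le R_{\rm hom}\le R=\rho/(\rho+\mu)$. This proves part 2.

For $\rho>\rho^*$, rescale to $\rho=1$. Then $1/(1+\mu)>R_0$ and $1/\mu>\Delta$. By Part 1 of Section A.3, real eigenvalues are nonnegative and nonreal ones have modulus at most $R_0$. So $r(H)=1/(1+\mu)$ exactly when this number is an eigenvalue. Lemmas A.1 and A.3(b) give part 3.

In part 4, the hypotheses give $\Delta>\Lambda$, so $R>\Lambda/(\rho+\Lambda)$. For $\rho<\rho^*$, also $R>\rho/(\rho+\mu)$. Thus $R>R_{\rm hom}$, and $R$ is attained by Theorem 3.3. ∎

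### A.5. Proof of Corollary 3.4.1

Take $\ell=0$ and $L=b\Lambda$. Then $\Delta=(b-1)\Lambda\le L-\mu$, so $d=\Delta$ and $\gamma(\Delta)=\mu\Delta$. Theorems 3.3 and 3.4 give the bound in part 1, the equation for $\rho^*$, and part 2.

For attainment, use (9) in an eigenbasis of $\bar H$, with $\delta=\Delta$ and $c=0$, so that $m(c)=\Lambda$. Replace the last block by the remaining eigenvalues of $\bar H/b$. The choices $\eta=0$ and $\eta^2=\mu\Delta$ then give the three terms, as before.

For part 3, let $v$ be a unit eigenvector for the largest eigenvalue of $\bar H$. Any $h_i\ge0$ with mean $\Lambda$ define a partition $H_i=\bar H/b+(h_i-\Lambda)vv^T$. We use two choices.

*Case 1: $h=(b\Lambda/2,b\Lambda/2,0,\dots,0)$.* The vector $(v;-v;0;\dots;0)$ is an eigenvector of $M$ with eigenvalue $b\Lambda/(2\rho+b\Lambda)$. Since $b\ge3$, this exceeds $\Lambda/(\rho+\Lambda)$. It exceeds $\rho/(\rho+\mu)$ when $\rho^2<b\mu\Lambda/2$.

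*Case 2: $h=(b\Lambda,0,\dots,0)$.* The plane spanned by $\mathbf 1\otimes v$ and $(b-1,-1,\dots,-1)^T\otimes v$ is invariant under $H$ and $P$. In the normalized basis, $H$ acts as a singular matrix with diagonal $(\Lambda,\Delta)$. As in (10),
$$r(H)^2\ge\frac{\Delta}{\rho+\Lambda+\Delta}.$$
The right side exceeds $\rho^2/(\rho+\mu)^2$ if and only if $\rho^2(\rho+\Lambda)<\mu\Delta(2\rho+\mu)$. This holds whenever $(\rho+\Lambda/2)^2\le2\mu\Delta$.

For $\rho<\rho_-$, the slower of these two partitions therefore has a rate exceeding both terms of $R_{\rm hom}$. ∎

### A.6. Proof of Theorem 3.5

Set $\rho=1\le\ell$, $L=b\Lambda$ and $\kappa(\tau)=(\tau^2-1)/(b(\ell\tau-1))$. For $\tau>\ell$ we have $\kappa(\tau)>1/b$, and $\kappa'(\tau)$ has the sign of $\ell\tau^2-2\tau+\ell>0$. By Lemma A.2, the function
$$\tau\mapsto\tau-\ell-\Psi(\kappa(\tau))$$
is continuous and strictly increasing. It is negative near $\ell$ and positive for large $\tau$. So $\tau^*$ exists and is unique, and (4) follows from (5).

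Take a partition with $H_i\succeq\ell I$. In (8) we have $G\succeq I$. The polynomial then has positive leading coefficient, and its value at $s=1$ is $-\det(G-I)\le0$. Its roots are therefore real, and they are positive by Case 1 of Section A.3. So every nonzero eigenvalue of $M$ has the form $\tau/(1+\tau)$ with $\tau=1/s>0$.

For $\tau>\ell$, write
$$H-\tau^{-1}P-\tau Q=B-N,\qquad B=H-\ell I,\qquad N=(\tau-\ell)Q-(\ell-\tau^{-1})P.$$
The matrix $N$ is invertible, and $(\tau-\ell)N^{-1}=I-b\kappa(\tau)P$. The matrices $N^{-1}B$ and $B^{1/2}N^{-1}B^{1/2}$ have the same eigenvalues. By Lemma A.1,
$$\frac\tau{1+\tau}\in\operatorname{eig}(M)\iff\tau-\ell\in\operatorname{eig}\big(B^{1/2}(I-b\kappa(\tau)P)B^{1/2}\big).$$
By Lemma A.2, the right side implies $\tau-\ell\le\Psi(\kappa(\tau))$, that is, $\tau\le\tau^*$. Eigenvalues with $\tau\le\ell$ satisfy this bound as well. Hence $r(H)\le\tau^*/(1+\tau^*)$.

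Finally, choose the maximizing $B$ of Lemma A.2 at $\kappa=\kappa(\tau^*)$. The right side of the equivalence then holds at $\tau^*$, so $H=\ell I+B$ attains the bound. ∎

### A.7. Proof of Theorem 3.6

Rescale so that $\rho_E=1$ and $L\le\frac12$. An eigenvector $(x,w)$ with eigenvalue $\zeta=1-s$ satisfies
$$\zeta x=(P-H)x-w,\qquad\zeta w=w+\tfrac12Qx,\qquad Pw=0.$$
If $s=0$, then $Qx=0$ and $PHx=0$, which force $x=w=0$. So $s\ne0$, $w=-Qx/(2s)$, and $x\ne0$ satisfies
$$\big(H-sP-\phi(s)Q\big)x=0,\qquad\phi(s)=s-1+\frac1{2s}.$$
By Lemma A.3(a), there is a matrix $G$ with $0\preceq G\preceq\frac12I$ and $\alpha\ge\mu$ such that $s$ is a root of
$$\begin{aligned}\psi(s)&=s\big[(s-\alpha)(\phi(s)-\delta)-\eta^2\big]\\&=s^3-(1+\alpha+\delta)s^2+\big(\tfrac12+\alpha+\det G\big)s-\tfrac\alpha2.\end{aligned}$$
We will use
$$\phi(s)-\tfrac12=\frac{(2s-1)(s-1)}{2s},\qquad\eta^2\le\big(\tfrac12-\alpha\big)\big(\tfrac12-\delta\big).$$

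*Case 1: $s$ is real.* The signs of the coefficients give $\psi(s)<0$ for $s\le0$. For $0<s<\alpha$, we have $\phi(s)>\frac12\ge\delta$, so again $\psi(s)<0$. For $s>1$,
$$(s-\alpha)(\phi(s)-\delta)>\big(\tfrac12-\alpha\big)\big(\tfrac12-\delta\big)\ge\eta^2,$$
so $\psi(s)>0$. Thus $s\in[\alpha,1]$, and $0\le\zeta\le1-\mu$.

*Case 2: $s$ is not real.* Since $\psi(\alpha)\le0\le\psi(\frac12)$, the real root $s_0$ lies in $[\alpha,\frac12]$. Vieta's formulas give $2\operatorname{Re}s=1+\alpha+\delta-s_0$ and $|s|^2=\alpha/(2s_0)$. Hence
$$|\zeta|^2=s_0+\frac{\alpha}{2s_0}-\alpha-\delta\le\frac12-\delta\le\frac12.$$
The first inequality holds because $s_0+\alpha/(2s_0)$ is convex in $s_0$ and equals $\alpha+\frac12$ at both ends of the interval.

The two cases prove the first bound. If $\mu\le\frac14$, then $1-\mu>1/\sqrt2$. So $r_E(H)\le1-\mu$, with equality exactly when $1-\mu$ is an eigenvalue. This means that $H-\mu P-\phi(\mu)Q$ is singular. Since $\phi(\mu)>\frac12\ge\Delta$, Lemma A.3(b) shows that this is equivalent to (3). ∎

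### A.8. Proof of Theorem 3.7

Set $\rho=1$.

**Part 1. A Schur complement.** Let $0<s<1/\Delta$. By (7), the block of $H-sP-s^{-1}Q$ on $\operatorname{ran}Q$ is negative definite. Its Schur complement is a symmetric $p\times p$ matrix $T_H(s)$. For $z=b^{-1/2}\mathbf 1\otimes v$,
$$\begin{aligned}v^TT_H(s)v&=\max_{u\in\operatorname{ran}Q}\big\{(z+u)^TH(z+u)-s^{-1}\|u\|^2\big\}-s\|v\|^2\\&=v^T(\bar H/b-sI)v+(QHz)^T(s^{-1}I-QHQ)^{-1}(QHz).\end{aligned}\tag{11}$$
By Lemma A.1, $T_H(s)$ is singular exactly when $1/(1+s)$ is an eigenvalue of $M$. It is continuous in $s$ and tends to $\bar H/b\succ0$ as $s\downarrow0$. Consequently,
$$T_H(s)\not\succ0\quad\Longrightarrow\quad r(H)\ge\frac1{1+s}.\tag{12}$$

**Part 2. The lower bound.** Suppose $4\mu\Delta<1$. Then $\mu_+$ is the smaller root of $\Delta s^2-s+\mu$, and $\mu_+<1/(2\Delta)$. Take a unit vector $v$ with $\bar Hv=b\mu v$. By (7) and the triangle inequality,
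$$(z+u)^TH(z+u)\le(\sqrt\mu+\sqrt\Delta\,\|u\|)^2.$$
Maximizing over $\|u\|$ in (11) gives
$$v^TT_H(s)v\le\frac{\mu}{1-s\Delta}-s.$$
The right side vanishes at $s=\mu_+$, so (12) proves statement 3.

We also have $\Delta(1+\mu_+)^2=\Delta+2\Delta\mu_++\mu_+-\mu<1+\mu+\Delta$. Since $\gamma(\delta)\le\mu\delta$, it follows that
$$r(H)^2>\frac\Delta{1+\mu+\Delta}\ge\omega(\delta)^2\qquad\text{for }\delta\in\{d,\Delta\}.$$
Together with $\mu_+<1/\Delta$, this shows that $r(H)>R_0$.

**Part 3. The dominant eigenvalue.** We claim that under the hypotheses of the theorem, $r(H)=1/(1+s)$ for some $s\in(0,1/\Delta)$ at which $T_H(s)$ is singular. If $r(H)>R_0$, this follows from Part 1 of Section A.3. By Part 2 above, that covers the case $4\mu\Delta<1$.

In the remaining case, $L<1$. The polynomial (8) then has value $-\det(I-G)<0$ at $s=1$, so all eigenvalues of $M$ are real and nonnegative. Also, $T_H(1)$ is a Schur complement of $H-I\prec0$, so it is negative definite. By (12), $r(H)\ge\frac12>\Delta/(1+\Delta)$. The claim follows.

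**Part 4. Mixtures and variance.** Fix the value $s$ from Part 3. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. So a mixture $H'$ is a convex combination of structures obtained from $H$ by permuting the agents, and $H'\in\mathcal C$.

The first expression in (11) is convex in $H$ and invariant under these permutations. Hence $T_{H'}(s)\preceq T_H(s)$, and $T_{H'}(s)$ is not positive definite. By (12), $r(H')\ge r(H)$, which is statement 1.

Finally, $\|QHz\|^2=v^T\Sigma v$ and $(s^{-1}I-QHQ)^{-1}\succeq sI$. The second expression in (11) therefore gives
$$T_H(s)\succeq\bar H/b+s\Sigma-sI.$$
As $T_H(s)$ is singular, $s\ge\lambda_{\min}(\bar H/b+s\Sigma)$. This implies first that $s\ge\mu$, and then that $s\ge\lambda_{\min}(\bar H/b+\mu\Sigma)$. Undoing the scaling gives statement 2. ∎
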